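\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\E{\mathcal{E}}
\def\U{\mathcal{U}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\EX{\mathbb{E}}
\def\bx{\mathbf{x}}
\def\one{\mathbf{1}}
\def\gep{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Estimation of the Ranking Error via Random Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise preferences are seldom consistent with a single order. The smallest fraction of pairs that a ranking must get wrong measures how well the items can be ranked at all; for a tournament it is the normalized size of a minimum feedback arc set. We show that estimating this quantity within $\gep$ takes $\Theta(\gep^{-2})$ items and $\Theta(\gep^{-4})$ comparisons, with no logarithmic factors and no assumptions on the preferences. For the upper bound, we turn every ranking of $m$ random items into a ranking of all items whose error is larger by $O(m^{-1/2})$. The main step is an optimal bound on the Rademacher average of maximal partial sums taken in an arbitrary order. The lower bound holds for adaptive algorithms. It also applies to Max-Cut, correlation clustering and eigenvalue estimation. Together with recent upper bounds, it shows that the query complexity of estimating Max-Cut is $\Theta(\gep^{-4})$.
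\end{abstract}

\parindent=0cm

\section{Introduction}

Many learning systems order items on the basis of pairwise preferences, which may come from users, from voters or from a trained classifier \cite{CSS,ACN}. Such preferences usually contain cycles, so every ranking contradicts some of them. The least achievable error is the benchmark for any ranking algorithm, and it tells us whether a linear order is a sensible summary of the data. When the items are numerous and comparisons are expensive, one would like to estimate it from a small part of the data.

The relevant theory falls into two groups. The first studies how to find a good ranking. Statistical analyses restrict the ranking to a class of scoring functions of bounded capacity \cite{CLV}. Algorithmic analyses allow all permutations, but their cost grows with the number of items \cite{KMS,Ailon}.

The second group, beginning with Goldreich, Goldwasser and Ron \cite{GGR}, estimates the optimum of a dense problem by solving it on a random subset whose size depends only on the accuracy $\gep$. For Max-Cut and related constraint satisfaction problems, the best sample size was $O(\gep^{-4})$ for many years \cite{AFKK,RV,MS}. It was recently reduced to the optimal $O(\gep^{-2})$ for a fixed number of labels \cite{BK,BW}.

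Two questions remain. A ranking does not have a fixed number of labels, since rounding it within error $\gep$ takes about $1/\gep$ levels. So how many \emph{items} are needed for ranking? Also, the natural cost is often the number of \emph{comparisons}, and an adaptive algorithm need not compare all pairs in a sample. Can it do substantially better? To our knowledge, the second question was open for Max-Cut as well.

In this paper we answer both. A random sample of $O(\gep^{-2})$ items determines the least ranking error within $\gep$. No algorithm, however adaptive, saves more than a constant factor over comparing all pairs in such a sample, and the same lower bound holds for Max-Cut.

Section \ref{sec:main} gives the formulation, the main theorems and two examples. Section \ref{sec:related} compares them with earlier work. Section \ref{sec:gen} reduces the upper bound to a Rademacher average, and Section \ref{sec:lower} proves the lower bound. The Rademacher average is estimated in Section \ref{sec:rad}, and Section \ref{sec:conclusion} concludes.

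\section{Ranking Formulation and Main Results}\label{sec:main}

Let $\X$ be a finite set of items with a probability distribution $\mu$ of full support. A \emph{preference function} is a map $W:\X\times\X\to[-1,1]$ with $W(x,y)=-W(y,x)$, where a positive value means that $x$ should precede $y$. A \emph{ranking} is a map $\pi:\X\to\R$. Its error and the least error are
\[
\E(\pi)=\frac12-\frac12\sum_{x,y}\mu_x\mu_yW(x,y)\sgn\big(\pi(y)-\pi(x)\big),\qquad \E^*=\min_\pi\E(\pi).
\]
Here $\sgn0=0$. Breaking ties at random preserves the expected error, so some linear order attains $\E^*$. A \emph{tournament} on $N$ items has uniform $\mu$ and $W(x,y)=\pm1$ for $x\ne y$. In that case $\E^*=2\,\mathrm{FAS}/N^2+1/(2N)$, where $\mathrm{FAS}$ is the size of a minimum feedback arc set. Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural.

Let $\bx=(x_1,\dots,x_m)$ be drawn independently from $\mu$. A ranking $t\in\R^m$ of the sample has empirical error
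\[
\E_\bx(t)=\frac12-\frac1{2m^2}\sum_{i,j}W(x_i,x_j)\sgn(t_j-t_i),\qquad \E_\bx^*=\min_t\E_\bx(t).
\]
To pass from $t$ to a ranking $\pi$ of $\X$, we score the placement of item $x$ at position $s$ by
\begin{equation}\label{eq:h}
h_{t,\pi}(x,s)=\frac1m\sum_jW(x,x_j)\sgn(t_j-s)+\sum_y\mu_yW(x,y)\sgn(\pi(y)-s).
\end{equation}
We call $\pi$ \emph{anchored at} $t$ if $\pi(x)$ maximizes $h_{t,\pi}(x,\cdot)$ for every $x$. The quality of anchored rankings is governed by the following quantity.

\begin{definition}\label{def:R}
Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The Rademacher average of maximal partial sums is
\[
\cR_m=\sup_{N,\lambda,W}\ \EX_\sigma\sup_g\frac1m\sum_{i=1}^m\sigma_i\max_p\sum_{j=1}^N\lambda_jW_{ij}g_p(j).
\]
The outer supremum is over all $N$, probability vectors $\lambda\in\R^N$ and matrices $W\in[-1,1]^{m\times N}$. The inner one is over all finite, coordinatewise nondecreasing chains $g_1\le g_2\le\cdots$ in $[0,1]^N$.
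\end{definition}

If the $g_p$ indicate the initial segments of a permutation, the maximum over $p$ is the largest partial sum of row $i$ in that order. Our first contribution consists of the next two theorems.

\begin{theorem}\label{thm:gen}
Every $t\in\R^m$ has an anchored ranking. For $0<\delta<1$, with probability at least $1-\delta$, all $t$ and all $\pi$ anchored at $t$ satisfy
\[
\E(\pi)\le\E_\bx(t)+6\cR_m+\sqrt{\frac{8\log(1/\delta)}m}.
\]
\end{theorem}

\begin{theorem}\label{thm:rad}
For all $m\ge1$ we have $\cR_m\le C/\sqrt m$.
\end{theorem}

\begin{corollary}\label{cor:est}
With probability at least $1-\delta$, we have $|\E^*_\bx-\E^*|\le C\sqrt{\log(2/\delta)/m}$.
\end{corollary}

Theorem \ref{thm:gen} and Corollary \ref{cor:est} are proved in Section \ref{sec:gen}, and Theorem \ref{thm:rad} in Section \ref{sec:rad}. Thus $O(\gep^{-2})$ items and $O(\gep^{-4})$ comparisons suffice at constant confidence. Our second contribution, proved in Section \ref{sec:lower}, is that both numbers are optimal.

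\begin{theorem}\label{thm:lower}
There are $c,\gep_0>0$ with the following property. Let $0<\gep\le\gep_0$ and let $N$ be a multiple of $2\lfloor\gep^{-2}\rfloor$. Suppose that a randomized adaptive algorithm estimates $\E^*$ within $\gep$, with probability at least $2/3$, for every tournament on $N$ items. Then in the worst case it queries at least $c\gep^{-4}$ distinct pairs, and hence at least $\sqrt c\,\gep^{-2}$ items.
\end{theorem}

\begin{example}\label{ex:kemeny}
Let $W$ be the average of the linear orders of a set of voters, so that $\E^*$ is the normalized Kemeny score of the election. It is determined within $\gep$, with probability $2/3$, by the opinions of $O(\gep^{-2})$ random voters on $O(\gep^{-2})$ random candidates.
\end{example}

\begin{example}\label{ex:cut}
Let $S$ be a symmetric $N\times N$ matrix with zero diagonal and entries $\pm1$ elsewhere. For small $\gep$, each of the following tasks requires $\Omega(\gep^{-4})$ adaptive entry queries in the worst case over $N$ and $S$.
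\begin{enumerate}[(a)]
\item Estimating within $\gep N^2$ the maximum cut of the graph formed by the entries $-1$.
\item Estimating within $\gep N^2$ the least number of disagreements in correlation clustering.
\item Estimating within $\gep N$ the largest eigenvalue of $S$.
\end{enumerate}
The bound in (a) is tight by \cite{BK,BW}, and the bound in (c) is tight up to logarithmic factors by \cite{SW}.
\end{example}

Two remarks are in order. First, these are results on information: we do not claim that $\E^*_\bx$ can be computed in time polynomial in $1/\gep$. Second, Theorem \ref{thm:gen} applies to the output $t$ of any heuristic. Its proof shows that, at an extra error of $\eta$, the ranking $\pi$ can be found by $O(|\X|/\eta)$ moves of single items.

\section{Related Work}\label{sec:related}

Alon et al.\ \cite{AFKK} showed that $O(\gep^{-4}\log(1/\gep))$ random variables suffice to estimate a dense Boolean constraint satisfaction problem of fixed arity. The logarithm was removed in \cite{RV,MS}. The closest results to our upper bound are the $O(\gep^{-2})$ bounds of Bender and Krauthgamer \cite{BK} for Max-Cut, and of Bei and Wu \cite{BW} for fixed arity and alphabet size. The subsampling theorems of \cite{BHHS,BCCFM} allow large alphabets, and after rounding they give a sample size polynomial in $1/\gep$ for ranking. Since the rounded alphabet grows as $\gep\to0$, a bound that grows with the alphabet cannot give the exact order.

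The rate in Corollary \ref{cor:est} was known for completely random preferences. We use the following form of this fact in the lower bound.

\begin{theorem}[\cite{dlV}]\label{thm:dlv}
With probability tending to one, no linear order agrees with more than $\frac12\binom N2+1.73N^{3/2}$ arcs of a uniformly random tournament on $N$ items.
\end{theorem}

The proof of Theorem \ref{thm:gen} involves functions built from averages over the sample and evaluated on the same sample. Guo and Ying \cite{GY} handle such a class in similarity learning by enlarging it before symmetrization. We do so as well, with an enlargement that depends on a double sample, as in \cite{Foster}. The replacement of a sample solution by a population solution resembles the dense model theorem \cite{RTTV}.

For cuts, the Rademacher average that arises can be bounded by the contraction principle, as Rudelson and Vershynin \cite{RV} do for the cut norm. Repeated contraction over a growing number of positions loses an unbounded factor. We instead chain with mutual information \cite{AAV}. We decompose the law of the signs into concentrated measures, in the spirit of correlation rounding \cite{RT} and of Austin \cite{Austin}. The additional ingredient is to weight rows and columns by running maxima of posterior probabilities, which makes singular values monotone along the chain.

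For the lower bound, estimating the edge density already takes $\Omega(\gep^{-2})$ queries. Second moment calculations handle query patterns fixed in advance. To allow adaptivity we bound the posterior covariance of a planted vector. This uses the high-temperature argument of Bauerschmidt and Bodineau \cite{BB} and a splitting of test vectors in the style of Kahn and Szemer\'edi \cite{FKS}.

\section{Generalization Bounds for Ranking}\label{sec:gen}

We write $\mu_\bx$ for the empirical distribution of the sample and $\nu f$ for the mean of $f$ under $\nu$.

\textbf{Proof of Theorem \ref{thm:gen}:} There are two steps.

\textbf{Step 1:} Fix $t$. The function
\[
G(\pi)=\frac2m\sum_{x,j}\mu_xW(x,x_j)\sgn(t_j-\pi(x))+\sum_{x,y}\mu_x\mu_yW(x,y)\sgn(\pi(y)-\pi(x))
\]
takes finitely many values. Since $W(x,x)=0$, the function $h_{t,\pi}(x,\cdot)$ does not involve $\pi(x)$. As a function of $\pi(x)$ alone, $G$ equals $2\mu_xh_{t,\pi}(x,\pi(x))$ plus a constant. Hence every maximizer of $G$ is anchored at $t$.

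Put $f_{t,\pi}(x)=\max_sh_{t,\pi}(x,s)$. Both $W$ and the sign are antisymmetric, so the terms pairing a sample item with a population item cancel in the following difference. For anchored $\pi$ we get
\begin{equation}\label{eq:transfer}
2\big(\E(\pi)-\E_\bx(t)\big)=\frac1m\sum_ih_{t,\pi}(x_i,t_i)-\sum_x\mu_xh_{t,\pi}(x,\pi(x))\le(\mu_\bx-\mu)f_{t,\pi}.
\end{equation}
For a general $\pi$, the right side gains the term $\sum_x\mu_x[f_{t,\pi}(x)-h_{t,\pi}(x,\pi(x))]$. While this exceeds $\eta$, moving one item raises $G\in[-3,3]$ by at least $2\eta/|\X|$. This justifies the remark in Section \ref{sec:main}.

Let $\Xi(\bx)=\sup_{t,\pi}(\mu_\bx-\mu)f_{t,\pi}$, where $\pi$ is now unrestricted. We have $|f_{t,\pi}|\le2$, and replacing one sample point changes $f_{t,\pi}$ by at most $2/m$ uniformly. So the replacement changes $\Xi$ by at most $8/m$. By Lemma \ref{lem:mcd} in the Appendix, with probability at least $1-\delta$,
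\begin{equation}\label{eq:mcd}
\Xi\le\EX\Xi+2\sqrt{8\log(1/\delta)/m}.
\end{equation}

\textbf{Step 2:} Let $\bx'$ be an independent copy of $\bx$ and put $\lambda=(\mu+\mu_\bx+\mu_{\bx'})/3$. Given $t$ and $\pi$, define $g_s$ by
\[
3\lambda_y(1-2g_s(y))=\mu_y\sgn(\pi(y)-s)+\frac1m\sum_{j:x_j=y}\sgn(t_j-s).
\]
The vectors $g_s$ lie in $[0,1]^\X$, are nondecreasing in $s$, and take finitely many values. Moreover,
\[
f_{t,\pi}(x)=3\sum_y\lambda_yW(x,y)+6\max_s\sum_y\lambda_y(-W(x,y))g_s(y).
\]
Let $\mathcal F_\lambda$ consist of all functions of this form, with an arbitrary chain $g$. Exchanging $x_i$ and $x_i'$ leaves $\lambda$, and hence $\mathcal F_\lambda$, unchanged. Therefore
\[
\EX\Xi\le\EX\sup_{f\in\mathcal F_\lambda}\frac1m\sum_i\big(f(x_i)-f(x_i')\big)
=\EX\sup_{f\in\mathcal F_\lambda}\frac1m\sum_i\sigma_i\big(f(x_i)-f(x_i')\big)\le12\cR_m.
\]
In the last inequality we condition on both samples and use that the first term of $f$ does not depend on $g$. Together with (\ref{eq:transfer}) and (\ref{eq:mcd}), this proves the theorem. \hfill$\Box$

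\textbf{Proof of Corollary \ref{cor:est}:} Theorems \ref{thm:gen} and \ref{thm:rad} bound $\E^*-\E^*_\bx$. Conversely, let $\pi^*$ be optimal and take $t_i=\pi^*(x_i)$. Then $\E_\bx(t)\ge\E^*_\bx$, its mean is at most $\E^*+1/(2m)$, and it has bounded differences $2/m$. Apply Lemma \ref{lem:mcd}. \hfill$\Box$

\textbf{Proof of Example \ref{ex:kemeny}:} The average $\widehat W$ of $k$ random voters satisfies $\EX|\widehat W(x,y)-W(x,y)|\le k^{-1/2}$. The least error is Lipschitz in $W$ for the $L^1(\mu\otimes\mu)$ norm. Apply Markov's inequality, and then Corollary \ref{cor:est} to $\widehat W$. \hfill$\Box$

\section{Adaptive Lower Bounds via a Planted Spike}\label{sec:lower}

We first show that two random $n\times n$ sign matrices $M$ cannot be told apart without reading a constant fraction of their entries. Under $P_0$ the entries are independent and uniform. Under $P_1$,
\[
M_{ij}=\sgn Y_{ij},\qquad Y=\theta uv^T+Z,\qquad \theta=100/\sqrt n.
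\]
Here $u$ is uniform on $\{\pm1\}^n$, the entries of $v$ and $Z$ are standard Gaussian, and all are independent. Put $\Lambda=\theta^2n=10^4$ and $\chi=1/(2+2\Lambda)$. Let $\phi(x)=\EX\sgn(\theta x+Z_{11})$. This function is odd and $\theta$-Lipschitz, and $\EX[M_{ij}\mid u,v]=u_i\phi(v_j)$. In this section $\|\cdot\|$ is the Euclidean or operator norm.

\begin{theorem}\label{thm:spike}
There is $\tau>0$ such that, for all large $n$, the transcripts under $P_0$ and $P_1$ of any adaptive algorithm reading at most $\tau n^2$ entries have total variation distance at most $1/10$.
\end{theorem}

We may assume that the algorithm is deterministic and reads exactly $Q=\lfloor\tau n^2\rfloor$ distinct entries $e_1,\dots,e_Q$. Let $r_i$ and $c_j$ count the queries in row $i$ and column $j$. Obtain $A$ from $Y$, and $B$ from $Z$, by setting the unread entries to zero. Define
\[
J=A\Omega A^T,\qquad\Omega=\diag\Big(\frac{\theta^2}{1+\theta^2c_j}\Big).
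\]

\begin{lemma}\label{lem:spectrum}
If $\tau$ is small enough, then with $P_1$-probability $1-O(n^{-3})$ there is a diagonal matrix $D$ with $0\preceq J-D\preceq(1-\chi)\mathrm{Id}$.
\end{lemma}

\begin{proof}
We choose small constants $\eta,\beta,\gamma,\tau$ in this order, each sufficiently small in terms of the previous ones. Condition on $u,v$. Then $e_t$ is determined by the earlier answers, and $Z_{e_t}$ is a fresh Gaussian. For fixed $x,y\in\R^n$, let $V(x,y)$ be the sum of $x_i^2y_j^2$ over the queried entries. The exponential martingale gives
\begin{equation}\label{eq:mart}
\Pr\{x^TBy>z,\ V(x,y)\le V_0\}\le e^{-z^2/(2V_0)}\qquad(z,V_0>0).
\end{equation}
We use standard net bounds \cite[Chapter 4]{Ver}. The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points. An operator norm is at most twice the maximum of the bilinear form over two such nets, or of the absolute quadratic form over one net for a symmetric matrix. Call an index set \emph{small} if it has at most $\beta n$ elements. There are at most $(e/\beta)^{\beta n}$ small sets. Each of the next three statements fails with exponentially small probability.

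(i) \emph{For all small $R,K$, we have $\|B_{RK}\|\le\eta\sqrt n$.} By (\ref{eq:mart}) with $V_0=1$, the failure probability is at most $(9e/\beta)^{2\beta n}e^{-\eta^2n/8}$.

(ii) \emph{For all small $R$, we have $\|(BB^T-\diag(r_i))_{RR}\|\le\eta n$, and likewise for $B^TB-\diag(c_j)$.} Fix a unit vector $x$. Given the entries that were read, the others remain independent Gaussians. Hence $\|B^Tx\|^2-\sum_ir_ix_i^2$ is a conditional expectation of $\|Z^Tx\|^2-n$. By Jensen's inequality its moment generating function is at most that of a centered $\chi^2_n$ variable, which is at most $e^{2ns^2}$ for $|s|\le1/4$. So it exceeds $\eta n/2$ in absolute value with probability at most $2e^{-\eta^2n/32}$. Take a union bound over $(9e/\beta)^{\beta n}$ net points. Columns are treated in the same way.

(iii) \emph{For $R_0=\{i:r_i\le\gamma n\}$ and $K_0=\{j:c_j\le\gamma n\}$, we have $\|B_{R_0K_0}\|\le6\eta\sqrt n$.} Fix a net for every possible support, giving at most $324^n$ pairs $(x,y)$. Write $x=x'+x''$, where $x'$ keeps the entries of modulus above $(\beta n)^{-1/2}$, and do the same for $y$. The vectors $x',y'$ have small supports, so $x'^TBy'\le\eta\sqrt n$ by (i). If $x$ and $y$ are supported on $R_0$ and $K_0$, then $V(x'',y)$ and $V(x',y'')$ are at most $\gamma/\beta$. By (\ref{eq:mart}), both $x''^TBy$ and $x'^TBy''$ are at most $\eta\sqrt n$ for all these pairs, except with probability $2\cdot324^ne^{-\eta^2\beta n/(2\gamma)}$. Adding the three terms proves (iii).

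Next, $\sum_jv_j^4\le4n$ with probability $1-O(n^{-3})$, by Markov's inequality for the sixth central moment. On this event the Cauchy--Schwarz inequality gives
\[
\|A-B\|^2\le\theta^2\sum_jc_jv_j^2\le\theta^2\Big(Qn\sum_jv_j^4\Big)^{1/2}\le2\Lambda\sqrt\tau\,n\le\eta^2n.
\]
The complements $R_1,K_1$ of $R_0,K_0$ have at most $\tau n/\gamma\le\beta n$ elements. Let $B_1=B_{R_1K_0}$ and $B_2=B_{R_0K_1}$, padded with zeros. By (i) and (iii), $\|A-B_1-B_2\|\le8\eta\sqrt n$. By (i) and (ii),
\[
\|B_1B_1^T-D_1\|\le2\eta n,\qquad\|B_2^TB_2-D_2\|\le2\eta n,
\]
where $D_1=\diag(r_i1_{i\in R_1})$ and $D_2=\diag(c_j1_{j\in K_1})$. In particular $\|B_1\|^2,\|B_2\|^2\le3n$. Since $B_1\Omega B_2^T=0$ and $\|\Omega\|\le\Lambda/n$, we have
\[
\|J-B_1\Omega B_1^T-B_2\Omega B_2^T\|\le C\eta.
\]
On $K_0$ we have $|\Omega_{jj}-\theta^2|\le\theta^2\Lambda\gamma$, and $\gamma\le\eta$, so $\|B_1\Omega B_1^T-\theta^2D_1\|\le C\eta$. The matrix $B_2\Omega B_2^T$ is positive semidefinite, with norm
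\[
\|\Omega^{1/2}B_2^TB_2\Omega^{1/2}\|\le\frac\Lambda{1+\Lambda}+C\eta=1-2\chi+C\eta.
\]
The spectrum of $J-\theta^2D_1$ therefore lies in $[-C\eta,1-2\chi+C\eta]$. Choose $\eta$ with $2C\eta\le\chi$ and take $D=\theta^2D_1-C\eta\,\mathrm{Id}$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:spike}:} Expectations are under $P_1$. Let $\G$ be generated by $Y_{e_1},\dots,Y_{e_Q}$, and put $\zeta_{ij}=\EX[u_i\phi(v_j)\mid\G]$. A sign with mean $a$ has relative entropy at most $a^2$ from a uniform sign. The conditional mean of $M_{e_t}$ given the earlier signs equals that of $\zeta_{e_t}$. By the chain rule and Jensen's inequality, the laws of the transcripts satisfy
\begin{equation}\label{eq:chain}
\KL(P_1\|P_0)\le\EX\sum_{t=1}^Q\zeta_{e_t}^2.
\end{equation}
Each query is a function of the earlier answers, so the likelihood of $(u,v)$ given $\G$ is proportional to $\exp(\theta u^TAv-\frac{\theta^2}2\sum_jc_jv_j^2)$. Thus, given $\G$ and $u$, the variable $v_j$ is Gaussian with mean $\theta(A^Tu)_j/(1+\theta^2c_j)$. Given $\G$ alone, the law of $u$ is proportional to $\exp(u^TJu/2)$.

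As $\phi$ is odd and $\theta$-Lipschitz, $\psi_j=\EX[\phi(v_j)\mid\G,u]$ satisfies $|\psi_j|\le\theta^2|(A^Tu)_j|$. Let $\Sigma=\EX[uu^T\mid\G]$. Then
\[
\sum_i\zeta_{ij}^2=\sup_{\|z\|=1}\big(\EX[(z^Tu)\psi_j\mid\G]\big)^2\le\|\Sigma\|\,\EX[\psi_j^2\mid\G]\le\theta^4\|\Sigma\|^2\sum_iA_{ij}^2.
\]
Subtracting a diagonal matrix from $J$ does not change the law of $u$. So Lemma \ref{lem:ising} gives $\|\Sigma\|\le1/\chi$ on the event of Lemma \ref{lem:spectrum}. Off that event, the sum in (\ref{eq:chain}) is at most $Q$. Finally, $\EX\sum_{i,j}A_{ij}^2\le2Q+2\Lambda n$. Hence
\[
\KL(P_1\|P_0)\le2\Lambda^2\chi^{-2}\tau+O(1/n).
\]
For small $\tau$, Pinsker's inequality gives the theorem. \hfill$\Box$

We can now deduce the lower bounds of Section \ref{sec:main}.

\textbf{Proof of Theorem \ref{thm:lower}:} Let $n=\lfloor\gep^{-2}\rfloor$, so that $\gep\le n^{-1/2}$. Form a tournament whose $2n$ items are the rows and columns of $M$. Use $M_{ij}$ as the preference of row $i$ over column $j$, and independent uniform signs for the other pairs. Under $P_0$, Theorem \ref{thm:dlv} gives $\E^*\ge\frac12-3/\sqrt n$ with probability $1-o(1)$.

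Under $P_1$, give position $1$ to rows with $u_i=1$, position $2$ to columns with $v_j>0$, position $3$ to the other rows, and position $4$ to the other columns. Given $u,v$, the error of this ranking has standard deviation $O(1/n)$ and mean
\[
\frac12-\frac1{4n^2}\Big(\#\{i:u_i=1\}\sum_j\phi(v_j)+\#\{i:u_i=-1\}\sum_j|\phi(v_j)|\Big).
\]
We have $\EX\phi(v_1)=0$, $\EX\phi(v_1)^2\le\theta^2$ and $\EX|\phi(v_1)|=(2/\pi+o(1))\theta$. Chebyshev's inequality gives $\E^*\le\frac12-7/\sqrt n$ with probability $1-o(1)$.

Now replace each item by $N/(2n)$ copies. If preferences between copies of the same item are zero, then $\E^*$ is unchanged. Indeed, the error of a ranking of the copies is the expected error after keeping one random copy of each item. Orienting these pairs in a fixed way changes $\E^*$ by at most $1/(4n)$.

Comparing the estimate with $\frac12-5/\sqrt n$ therefore distinguishes $P_0$ from $P_1$ with advantage $1/3-o(1)$. Each query reads at most one entry of $M$, so Theorem \ref{thm:spike} forces more than $\tau n^2$ queries. \hfill$\Box$

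\textbf{Proof of Example \ref{ex:cut}:} Keep the same $n$ and let $N=2n$. Let $S$ have off-diagonal blocks $M,M^T$ and independent signs in its diagonal blocks, subject to symmetry and a zero diagonal. The following statements hold with probability $1-o(1)$. Under both laws, $|\one^TS\one|\le n^{5/4}$. Under $P_0$, we have $\|S\|\le3\sqrt N$ by \cite{FK}, so $N\|S\|\le9n^{3/2}$. Under $P_1$, the vector $z=(u,\sgn v)$ satisfies $z^TSz\ge127n^{3/2}$ and $(\one^Tz)^2\le n^{5/4}$, by the calculation above.

The cut defined by a sign vector $z$, and the number of disagreements of a partition into clusters $K$, are respectively
\[
\tfrac18\big(N^2-(\one^Tz)^2-\one^TS\one+z^TSz\big),\qquad
\tfrac14\big(N(N-1)+\one^TS\one\big)-\tfrac12\sum_K\one_K^TS\one_K.
\]
The last sum is at most $N\|S\|$, and equals $(\one^TS\one+z^TSz)/2$ for the two clusters of $z$. Hence in (a) and (b) the optima under the two laws differ by more than $3N^2/\sqrt n$. In (c) the eigenvalues differ by more than $3N/\sqrt n$. Apply Theorem \ref{thm:spike}. \hfill$\Box$

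\section{Estimating Rademacher Averages}\label{sec:rad}

It remains to prove Theorem \ref{thm:rad}. Fix $W$ and $\lambda$ as in Definition \ref{def:R}, discarding columns of zero weight, and choose an arbitrary chain for every $\sigma\in\{\pm1\}^m$.

Join consecutive members of the chain by segments, which leaves every row maximum unchanged. Parametrize the resulting path as $(g_u)_{0\le u\le1}$, so that $\sum_j\lambda_jg_u(j)$ is affine in $u$. Then $\sum_j\lambda_jW_{ij}g_u(j)$ is $1$-Lipschitz in $u$. Let $F_i(\sigma)$ be its maximum over the grid $\{0,2^{-L},\dots,1-2^{-L}\}$, attained at $u_i(\sigma)$. It suffices to prove, with a constant independent of $L$ and of the chains, that
\begin{equation}\label{eq:goal}
\EX\frac1m\sum_i\sigma_iF_i(\sigma)\le\frac C{\sqrt m}.
\end{equation}

For $1\le l\le L$, let $\D_l$ be the set of dyadic intervals of length $2^{-l}$ in $[0,1)$. For $I=[u,u')\in\D_l$, put $b_{jI}=g_{u'}(j)-g_u(j)$. The binary expansion of $u_i$ partitions $[0,u_i)$ into dyadic intervals, at most one from each level. Let $a_{iI}\in\{0,1\}$ indicate these intervals. Let $\D_0$ consist of one further index $I$, with $b_{jI}=g_0(j)$ and $a_{iI}=1$. With $X_{iI}=\sum_j\lambda_jW_{ij}b_{jI}$, we have for all $\sigma,\sigma'$
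\begin{equation}\label{eq:max}
F_i(\sigma)=\sum_Ia_{iI}(\sigma)X_{iI}(\sigma),\qquad F_i(\sigma')\ge\sum_Ia_{iI}(\sigma)X_{iI}(\sigma').
\end{equation}
Write $d_l=2^l$ and $\kappa_l=l+1$, omitting the subscript when $l$ is fixed. Then $\log(ed)\le\kappa$ and
\begin{equation}\label{eq:mass}
0\le b_{jI}\le1,\qquad\sum_j\lambda_jb_{jI}\le1/d\quad(I\in\D_l),\qquad\sum_{I\in\D_l}a_{iI}\le1.
\end{equation}
Let $b^l$ and $X^l$ be the arrays at level $l$. In this section we use the Hilbert norms $\|v\|_\lambda^2=\sum_{j,I}\lambda_jv_{jI}^2$ and $\|y\|^2=\frac1m\sum_{i,I}y_{iI}^2$, also for vectors without the index $I$. In particular, $\|b^l\|_\lambda\le1$ and $\|X^l\|\le1$. For a distribution $\rho$ on $\{\pm1\}^m$, put
\[
\Phi_l(\rho)=\sum_j\sum_{I\in\D_l}\lambda_j(\EX_\rho b_{jI})\log(\EX_\rho b_{jI}).
\]
By (\ref{eq:mass}) and Jensen's inequality, $-\kappa\le\Phi_l\le0$.

We will reveal information about $\sigma$ gradually. Given a filtration $(\U_k)$, write $\EX_k$ for the conditional expectation, $\Delta_kY=\EX_{k+1}Y-\EX_kY$, and $\rho_k$ for the conditional law of $\sigma$. A variable $Y$ is \emph{$w$-subgaussian} if $\EX e^{t(Y-\EX Y)}\le e^{wt^2/2}$ for all $t$.

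\begin{lemma}\label{lem:filt}
On an extension of the probability space there is a filtration $(\U_k)_{k\ge-1}$, with $\U_{-1}$ trivial, such that the following hold conditionally on $\U_k$, for all $k\ge0$ and all levels $l$.
\begin{enumerate}[(a)]
\item The variable $\langle v,b^l\rangle_\lambda$ is $2^{-k}\kappa^3\|v\|_\lambda^2$-subgaussian, with variance at most $2^{-k}\kappa^3\sum_{j,I}\lambda_jv_{jI}^2\EX_kb_{jI}$.
\item Each $X_{iI}$ with $I\in\D_l$ is $2^{1-k}\kappa^3d^{-1}$-subgaussian.
\item The variable $\langle y,X^l\rangle$ has variance at most $4^{-k}\kappa^3d^2\|y\|^2$.
\end{enumerate}
Moreover, $H_k=\EX\KL(\rho_k\|\rho_{-1})$ satisfies
\begin{equation}\label{eq:info}
0\le\frac{H_k-H_{k-1}}{2^k}\le\sum_l\kappa_l^{-3}\Big(\EX[\Phi_l(\rho_k)-\Phi_l(\rho_{k-1})]+2^kd_l^{-2}\EX\|\Delta_{k-1}X^l\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_{-1}$ be uniform and define the continuous function
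\[
\Psi_k(\rho)=\sum_l\kappa_l^{-3}\Big(2^k\Phi_l(\rho)+4^kd_l^{-2}\|\EX_\rho X^l\|^2\Big)-\KL(\rho\|\rho_{-1}).
\]
Among all finite mixtures $\rho_{k-1}=\sum_\nu p_\nu\rho^\nu$, choose one maximizing $\sum_\nu p_\nu\Psi_k(\rho^\nu)$. It exists because the convex hull of the graph of $\Psi_k$ is compact. Given $\sigma$ and the past, draw $\nu$ with probability $p_\nu\rho^\nu(\sigma)/\rho_{k-1}(\sigma)$, and adjoin it to $\U_{k-1}$ to obtain $\U_k$. Then $\rho_k=\rho^\nu$. Comparison with the trivial mixture gives the upper bound in (\ref{eq:info}), and convexity gives the lower bound.

Let $\rho$ be a value of $\rho_k$ and let $\rho'\ll\rho$. For small $\eta>0$, write $\rho=\eta\rho'+(1-\eta)\rho''$. By maximality,
\[
\eta\Psi_k(\rho')+(1-\eta)\Psi_k(\rho'')\le\Psi_k(\rho).
\]
Expand each term about $\rho$. The linear parts cancel, the remainders of the convex terms are nonnegative, and $\KL(\rho''\|\rho)=O(\eta^2)$. Put $p=\EX_\rho b^l$ and $q=\EX_{\rho'}b^l$. The second derivative of $x\log x$ is $1/x$. Dividing by $\eta$ and letting $\eta\to0$, we obtain for each level, with $0/0=0$,
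\begin{equation}\label{eq:transport}
2^k\sum_{j,I}\lambda_j\frac{(q_{jI}-p_{jI})^2}{2\max(p_{jI},q_{jI})}+4^kd^{-2}\|\EX_{\rho'}X^l-\EX_\rho X^l\|^2\le\kappa^3\KL(\rho'\|\rho).
\end{equation}
Lemma \ref{lem:bg} now gives (c). For $Y=\langle v,b^l\rangle_\lambda$, the Cauchy--Schwarz inequality and (\ref{eq:transport}) give
\[
|\EX_{\rho'}Y-\EX_\rho Y|^2\le2^{1-k}\kappa^3\KL(\rho'\|\rho)\sum_{j,I}\lambda_jv_{jI}^2\max(p_{jI},q_{jI}).
\]
The last sum is at most $\|v\|_\lambda^2$, and by (\ref{eq:mass}) it is at most $2/d$ when $Y=X_{iI}$. So Lemma \ref{lem:bg} gives both subgaussian bounds. For the variance in (a), take $\rho'=(1+t(Y-\EX_\rho Y))\rho$. The left side is $t^2\Var(Y)^2$ and $\KL(\rho'\|\rho)=t^2\Var(Y)/2+o(t^2)$. Let $t\to0$.
\end{proof}

By Jensen's inequality, (a)--(c) remain true with $\Delta_kb^l$ and $\Delta_kX^l$ in place of $b^l$ and $X^l$. By (b), $\EX_kX^l\to X^l$ in $L^2$. Orthogonality of martingale increments gives
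\begin{equation}\label{eq:energy}
\sum_k\EX\|\Delta_kb^l\|_\lambda^2\le1.
\end{equation}
Define the running maxima $\alpha^k_{iI}=\max_{0\le k'\le k}\EX_{k'}a_{iI}$. Products and square roots of arrays are entrywise.

\begin{lemma}\label{lem:predictable}
At every level,
\[
\sum_{k\ge0}2^k\EX\|\Delta_kX^l\|^2\le C\kappa^5,\qquad
\sum_{k\ge0}2^k\EX\|\sqrt{\alpha^k}\,\Delta_kX^l\|^2\le C\kappa^6d^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\beta^k$ be either the array of ones or $\alpha^k$. Put $\omega^k_{jI}=\max\{1/d,\max_{0\le k'\le k}\EX_{k'}b_{jI}\}$ and
\[
(T_kv)_{iI}=\sqrt{\beta^k_{iI}}\sum_j\lambda_jW_{ij}\sqrt{\omega^k_{jI}}\,v_{jI},\qquad\xi_k=\Delta_kb^l/\sqrt{\omega^k}.
\]
Then $\sqrt{\beta^k}\Delta_kX^l=T_k\xi_k$, and $T_k$ is $\U_k$-measurable. Let $\tau_r(k)$ be its $r$-th largest singular value. Since $T_k$ is $T_{k+1}$ multiplied on both sides by contractions, $\tau_r(k)$ is nondecreasing in $k$. Computing the Hilbert--Schmidt norm gives
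\[
\sum_r\tau_r(\infty)^2\le\sum_{I\in\D_l}A_IY_I,\qquad A_I=\frac1m\sum_i\beta^\infty_{iI},\qquad Y_I=\sum_j\lambda_j\omega^\infty_{jI}.
\]

Consider the component of $T_k\xi_k$ along the $r$-th left singular vector. Its conditional variance is at most $2^{-k}\kappa^3\tau_r(k)^2$ by (a), and at most $4^{-k}\kappa^3d^2$ by (c). Put $z_{rk}=2^k\tau_r(k)^2$. The components with $z_{rk}\le d^{-2}$ have total square at most $2^{-k}d^{-2}\|\xi_k\|_\lambda^2\le2^{-k}d^{-1}\|\Delta_kb^l\|_\lambda^2$. Consequently,
\[
2^k\EX_k\|T_k\xi_k\|^2\le\frac1d\EX_k\|\Delta_kb^l\|_\lambda^2+\kappa^3\sum_{r:z_{rk}>d^{-2}}\tau_r(k)^2\min\{1,d^2/z_{rk}\}.
\]
For fixed $r$, the number $z_{rk}$ at least doubles at each step. So the factors $\min\{1,d^2/z_{rk}\}$ that occur add up over $k$ to at most $4l+2\le4\kappa$. With (\ref{eq:energy}) this yields
\[
\sum_{k\ge0}2^k\EX\|\sqrt{\beta^k}\,\Delta_kX^l\|^2\le\frac1d+4\kappa^4\,\EX\sum_IA_IY_I.
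\]
By (\ref{eq:mass}) and Lemma \ref{lem:garsia}, $\EX Y_I^2\le(3\kappa/d)^2$. This proves the first claim, where $A_I=1$. For the second, apply Lemma \ref{lem:garsia} to the martingales $\EX_ka_{iI}$ with weights $1/(md)$, which gives $\EX(\sum_IA_I)^2\le2\kappa^2$. Since $\EX\max_IY_I^2\le9\kappa^2/d$, the Cauchy--Schwarz inequality gives $\EX\sum_IA_IY_I\le C\kappa^2d^{-1/2}$.
\end{proof}

The maximizing position may depend on the increment itself. We therefore need the same bound with the weights taken one step later.

\begin{lemma}\label{lem:ahead}
Let $\gamma_{lk}^2=\EX\|\sqrt{\alpha^{k+1}}\,\Delta_kX^l\|^2$. Then $\sum_{k\ge0}2^k\gamma_{lk}^2\le C\kappa^6d^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\delta^k=\alpha^{k+1}-\alpha^k$. Its entries lie in $[0,1]$, and Lemma \ref{lem:garsia} gives
\begin{equation}\label{eq:delta}
\frac1m\sum_{k,i}\sum_{I\in\D_l}\EX\delta^k_{iI}\le\kappa.
\end{equation}
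By Lemma \ref{lem:predictable}, it suffices to bound $\sum_k2^k\EX\|\sqrt{\delta^k}\Delta_kX^l\|^2$.

Take the singular value decomposition $W_{ij}=\sum_rs_ry_r(i)v_r(j)$, with $(y_r)$ orthonormal for $\|\cdot\|$ and $(v_r)$ orthonormal for $\|\cdot\|_\lambda$. Then $\sum_rs_r^2y_r(i)^2\le1$ for each $i$, and $\sum_rs_r^2\le1$. At step $k$, call $r$ \emph{high} if $2^ks_r^2>d^4$, \emph{low} if $2^ks_r^2\le d^{-4}$, and \emph{middle} otherwise. This splits $W$, and hence $\Delta_kX^l$, into three parts.

The low part has squared norm at most $2^{-k}d^{-4}\|\Delta_kb^l\|_\lambda^2$. The high part is an orthogonal projection of $\Delta_kX^l$, with $d$ directions for each high $r$. By (\ref{eq:energy}) and (c),
\begin{equation}\label{eq:far}
\sum_k2^k\EX\|\text{low}+\text{high}\|^2\le d^{-4}+\kappa^3d^3\sum_r\sum_{k:2^ks_r^2>d^4}2^{-k}\le\frac{3\kappa^3}d.
\end{equation}

Let $c_{ik}$ be the sum of $s_r^2y_r(i)^2$ over the middle indices. Each $r$ is middle for at most $8l$ steps, so $\sum_kc_{ik}\le8\kappa$. If $c_{ik}\le1/d$, let $Z^k_{iI}$ be the middle part of $\Delta_kX_{iI}$. Otherwise let $Z^k_{iI}=\Delta_kX_{iI}$. By (a) in the first case and (b) in the second, $Z^k_{iI}$ is centered and $w_{ik}$-subgaussian, where
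\[
w_{ik}=2^{1-k}\kappa^3\min\{c_{ik},1/d\}.
\]
The error in replacing $\Delta_kX^l$ by $Z^k$ is controlled by (\ref{eq:far}). For a centered $w$-subgaussian $Z$ and any random $\delta\in[0,1]$, integrating the tail gives
\[
\EX\delta Z^2\le tw\,\EX\delta+\EX(Z^2-tw)_+\le tw\,\EX\delta+4we^{-t/2}\qquad(t\ge0).
\]
Take $t=4\log d$. Bound the minimum in $w_{ik}$ by $1/d$ in the first term and by $c_{ik}$ in the second. Then (\ref{eq:delta}) gives
\[
\sum_k2^k\EX\|\sqrt{\delta^k}Z^k\|^2\le\frac{8\kappa^5}d+\frac{64\kappa^4}d.
\]
Combining this with (\ref{eq:far}) proves the lemma.
\end{proof}

\textbf{Proof of Theorem \ref{thm:rad}:} Put $D_k^2=\EX\|F-\EX_kF\|^2$, so that $D_{-1}\le1$. Fix $k\ge0$. Let primes denote a copy that is conditionally independent given $\U_k$. By (\ref{eq:max}),
\[
D_k^2=\frac1m\sum_i\EX(F_i-F_i')_+^2\le\frac1m\sum_i\EX\Big(\sum_Ia_{iI}(X_{iI}-X'_{iI})\Big)^2.
\]
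At each level, at most one $a_{iI}$ is nonzero. Writing $a^l$ for the array at level $l$, Minkowski's inequality gives
\[
D_k\le\sum_l\big(\EX\|a^l(X^l-\EX_kX^l)\|^2\big)^{1/2}+\sum_l\big(\EX\|a^l(X'^{\,l}-\EX_kX^l)\|^2\big)^{1/2}.
\]
In the first sum, expand $X^l-\EX_kX^l=\sum_{k'\ge k}\Delta_{k'}X^l$. Since $\EX_{k'+1}a^l\le\alpha^{k'+1}$, the $l$-th term is at most $\sum_{k'\ge k}\gamma_{lk'}$. In the second sum, conditional independence and orthogonality show that the square of the $l$-th term is
\[
\sum_{k'\ge k}\EX\|\sqrt{\EX_ka^l}\,\Delta_{k'}X^l\|^2\le\sum_{k'\ge k}\gamma_{lk'}^2.
\]
Hence $D_k\le2\sum_l\sum_{j\ge0}\gamma_{l,k+j}$. By Minkowski's inequality and Lemma \ref{lem:ahead},
\begin{equation}\label{eq:dist}
\Big(\sum_{k\ge0}2^kD_k^2\Big)^{1/2}\le C\sum_l\kappa_l^3\,2^{-l/4}\sum_{j\ge0}2^{-j/2}\le C.
\end{equation}

Next, sum (\ref{eq:info}) over $k\ge0$. The terms involving $\Phi_l$ telescope to at most $\kappa_l$. For the others, use Lemma \ref{lem:predictable} and $\EX\|\Delta_{-1}X^l\|^2\le1$. Since $H_{-1}=0$,
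\begin{equation}\label{eq:rate}
\sum_{k\ge0}2^{-k}H_k=2\sum_{k\ge0}2^{-k}(H_k-H_{k-1})\le C\sum_l\big(\kappa_l^{-2}+\kappa_l^24^{-l}\big)\le C.
\end{equation}

Finally, $\sum_it_i\sigma_i$ is $(\sum_it_i^2)$-subgaussian under the uniform law. Lemma \ref{lem:bg} therefore gives $\EX\|\EX_k\sigma\|^2\le2H_k/m$. As $\EX\sigma=0$ and $D_k\to0$,
\[
\EX\langle\sigma,F\rangle=\sum_{k\ge0}\EX\langle\EX_k\sigma,\Delta_{k-1}F\rangle\le\sqrt{\frac2m}\sum_{k\ge0}\sqrt{H_k}\,D_{k-1}\le\frac C{\sqrt m},
\]
by the Cauchy--Schwarz inequality, (\ref{eq:dist}) and (\ref{eq:rate}). This is (\ref{eq:goal}), and letting $L\to\infty$ proves the theorem. \hfill$\Box$

\section{Conclusion}\label{sec:conclusion}

Estimating the least ranking error within $\gep$ takes $\Theta(\gep^{-2})$ items and $\Theta(\gep^{-4})$ comparisons. Both orders are attained by comparing all pairs in a random sample. The upper bound rests on a Rademacher estimate that does not depend on the number of positions. The lower bound also determines the adaptive query complexity of estimating Max-Cut.

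Two directions seem natural for further work. One is hierarchical clustering, where the chain of initial segments is replaced by a tree of clusters. The other is the case of nearly consistent preferences. Our hard instances have error close to $1/2$, and adaptivity may well help when $\E^*$ is small.

\section*{Appendix}

We collect four standard facts used above.

\begin{lemma}[McDiarmid \cite{McD}]\label{lem:mcd}
Let $f$ be a function of $m$ independent variables which changes by at most $b$ when one of them is replaced. Then $f\le\EX f+b\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[cf.\ Bobkov and G\"otze \cite{BG}]\label{lem:bg}
A variable $Y$ on a finite probability space with law $\rho$ is $w$-subgaussian if and only if $|\EX_{\rho'}Y-\EX_\rho Y|^2\le2w\KL(\rho'\|\rho)$ for all $\rho'\ll\rho$. In that case $\Var Y\le w$.
\end{lemma}

\begin{proof}
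Use $\log\EX_\rho e^{tY}=\sup_{\rho'}\{t\EX_{\rho'}Y-\KL(\rho'\|\rho)\}$ and optimize over $t$. The variance bound follows by letting $t\to0$.
\end{proof}

\begin{lemma}[cf.\ Garsia \cite{Garsia}]\label{lem:garsia}
Let $(p^k_\nu)_{k\ge0}$ be finitely many $[0,1]$-valued martingales and let $(w_\nu)$ be a probability vector. Suppose that always $\sum_\nu w_\nu p_\nu^k\le1/d\le1$. Then $Y=\sum_\nu w_\nu\sup_kp^k_\nu$ satisfies $\EX Y\le B$ and $\EX Y^2\le2B^2$, where $B=\log(ed)/d$.
\end{lemma}

\begin{proof}
Let $Y_k=\sum_\nu w_\nu\max_{j\le k}p_\nu^j$ and $Y_{-1}=0$. Integrating Doob's maximal inequality gives $\EX_k\sup_{j\ge k}p^j_\nu\le p^k_\nu\log(e/p^k_\nu)$. The function $p\log(e/p)$ is concave and increasing on $[0,1]$, so $\EX_k(Y-Y_{k-1})\le B$. This gives the first bound. For the second, take expectations in $Y^2\le2\sum_k(Y_k-Y_{k-1})(Y-Y_{k-1})$.
\end{proof}

\begin{lemma}[cf.\ Bauerschmidt and Bodineau \cite{BB}]\label{lem:ising}
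Let $0\preceq K\preceq(1-\chi)\mathrm{Id}$ with $\chi>0$. If the law of $u\in\{\pm1\}^n$ is proportional to $\exp(u^TKu/2)$, then $\EX uu^T\preceq\chi^{-1}\mathrm{Id}$.
\end{lemma}

\begin{proof}
By symmetry, $\EX u=0$. Given $u$, draw $g\sim N(K^{1/2}u,\mathrm{Id})$. Given $g$, the $u_i$ are independent with means $\tanh((K^{1/2}g)_i)$. Up to a constant, the negative log-density of $g$ is $\frac12g^Tg-\sum_i\log\cosh((K^{1/2}g)_i)$, whose Hessian is at least $\chi\,\mathrm{Id}$. By the Brascamp--Lieb inequality \cite{BL}, a $b$-Lipschitz function of $g$ has variance at most $b^2/\chi$. For a Euclidean unit vector $z$, the law of total variance now gives $\Var(z^Tu)\le1+(1-\chi)/\chi=1/\chi$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ailon} N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. \emph{J. Mach. Learn. Res.}, 13, 2012.

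\bibitem{ACN} N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM}, 55, 2008.

\bibitem{AFKK} N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. \emph{J. Comput. System Sci.}, 67, 2003.

\bibitem{AAV} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.

\bibitem{Austin} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018.

\bibitem{BHHS} B. Barak, M. Hardt, T. Holenstein and D. Steurer. Subsampling mathematical relaxations and average-case complexity. \emph{SODA}, 2011.

\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.

\bibitem{BW} X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

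\bibitem{BK} I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

\bibitem{BCCFM} M. Bernasconi, M. Castiglioni, A. Celli, G. Farina and G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.

\bibitem{BL} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{CLV} S. Cl\'emen\c{c}on, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.}, 36, 2008.

\bibitem{CSS} W. Cohen, R. Schapire and Y. Singer. Learning to order things. \emph{J. Artif. Intell. Res.}, 10, 1999.

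\bibitem{dlV} W. Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. \emph{J. Combin. Theory Ser. B}, 35, 1983.

\bibitem{Foster} D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri and K. Sridharan. Hypothesis set stability and generalization. \emph{NeurIPS}, 2019.

\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi. On the second eigenvalue of random regular graphs. \emph{STOC}, 1989.

\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1, 1981.

\bibitem{Garsia} A. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem{GGR} O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 45, 1998.

\bibitem{GY} Z.-C. Guo and Y. Ying. Guaranteed classification via regularized similarity learning. arXiv:1306.3108, 2013.

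\bibitem{KMS} C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. \emph{STOC}, 2007.

\bibitem{MS} C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. \emph{SODA}, 2008.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem{RTTV} O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54, 2007.

\bibitem{SW} W. Swartworth and D. Woodruff. Tight sampling bounds for eigenvalue approximation. \emph{SODA}, 2025.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

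\end{thebibliography}

\end{document}
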